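# The Audit Tree: Optimal Regret in Logarithmic Time with Partial Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm, the Audit Tree, for choosing among $k$ actions when only the chosen action's reward is seen. It is a reduction to online regression and online binary classification, and it does $O(\log k)$ work in every round. Its regret after $T$ rounds is $O(\sqrt{kTR}+kM)$, where $R$ is the regressor's regret and $M$ is the classifier's mistake bound. Logarithmic time thus costs only an additive term, and we prove lower bounds for both terms. When an action is a sequence of decisions, $k$ can be replaced by the inverse success probability of a base policy, up to factors polynomial in the length of the sequence.

We also show that the regressor cannot be dropped. With only classifiers at the nodes of a tree, the best possible regret has order $kT^{2/3}$, even if each classifier is optimized exactly. The Offset Tree attains this rate.

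## 1. Introduction

A system that learns from its own decisions has to explore efficiently, and it has to decide quickly. When there are many actions, known methods achieve one goal at the expense of the other.

Take a site that recommends one item out of a million. The Offset Tree of Beygelzimer and Langford (2009) picks an item by consulting twenty binary classifiers. Its known online guarantees rely on uniform exploration, and they grow as $T^{2/3}$. Methods with regret $\sqrt T$ score all million items for each visitor, or assume a subroutine that finds the highest score.

This paper shows how to achieve both goals, and what is needed to do so.

### Problem Definition

In each round $t=1,\dots,T$:

1. The environment picks a context $x_t$ and a distribution over reward vectors in $[0,1]^k$, with mean $f_t$. It may depend on earlier rounds. The learner sees $x_t$.
2. The learner plays an action $a_t$.
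3. A reward vector is drawn, and the learner sees its coordinate $a_t$.

The regret is
$$\operatorname{Reg}=\mathbf E\sum_{t=1}^T\Big(\max_a f_t(a)-f_t(a_t)\Big).$$
All our lower bounds use independent, identically distributed rounds. As is usual for reductions, a call to a base learner counts as one unit of time.

### Existing Approaches

One approach puts a binary classifier at each node of a tree over the actions. Suppose each node has $N$ candidate classifiers, one of which always points toward the best action below that node. The Offset Tree with uniform exploration then has regret $O(kT^{2/3}(\ln N)^{1/3})$. This analysis is due to Majzoubi et al. (2020), who also treat continuous actions. They conjecture that the poor dependence on $k$ is the price of training node by node.

The other approach regresses on the reward. SquareCB (Foster and Rakhlin, 2020) turns a regressor with squared loss regret $R$ into a learner with regret $O(\sqrt{kTR})$. It makes $k$ predictions per round.

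### Results

The Audit Tree selects an action as the Offset Tree does, but trains its classifiers differently. Occasionally it *audits* a past decision by asking a regressor about every action below the deciding node. Larger subtrees are audited less often, and each audit is spread over many rounds.

| Method | Time per round | Order of regret | Needs |
|---|---|---|---|
| Offset Tree | $O(\log k)$ | $kT^{2/3}(\ln N)^{1/3}$ | node classifiers |
| SquareCB | $O(k)$ | $\sqrt{kTR}$ | regressor |
| Audit Tree | $O(\log k)$ | $\sqrt{kTR}+k\log k\,\ln N$ | both |

The difficulty is that audits rely on predictions for actions that are rarely played, so their labels can be wrong. Section 3 charges all wrong labels to the squared error on the actions actually played, without losing a factor for the depth of the tree.

Section 4 considers actions made of $L$ successive binary decisions. Beygelzimer and Langford observed that their bounds become exponential in this case. If a base policy finds a best action with probability at least $1/K$, our leading term is $O(\sqrt{L^3KTR})$. The algorithm uses a constant number of rollouts per round, where a direct search would use about $K$.

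Section 5 proves lower bounds. The term $\sqrt{kTR}$ is necessary up to a constant. With time $q$ per round, the additive term is $\Theta(kM/q)$. Without a regressor, no algorithm with a moderate number of oracle calls improves on the first row of the table. For discrete actions and large $N$, this confirms the conjecture above, for all algorithms that access the classifiers one node at a time. Section 6 gives the matching upper bound.

### Related Work

Oracle algorithms with $\sqrt T$ regret (Agarwal et al., 2014; Banihashem and Hajiaghayi, 2026) optimize over whole policies and take time polynomial in $k$. Zhu et al. (2022) and Zhu and Mineiro (2022) handle large action sets given an oracle that maximizes the predicted reward. Sen et al. (2021) obtain logarithmic time given fixed routing functions, assuming that rewards are nearly constant on each discarded subtree. We know of no earlier $\sqrt T$ guarantee in logarithmic time in which the search itself is learned.

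Several ingredients are borrowed. Exploration uses inverse gap weighting (Abe and Long, 1999), sampled by rejection as in Zhu and Mineiro (2022). Weights are removed from binary examples by Costing (Zadrozny et al., 2003). Delay is handled by alternating between two learners (Weinberger and Ordentlich, 2002). Training a fast policy on a slow teacher's verdicts is the idea behind learning to search (Daumé et al., 2009; Ross et al., 2011) and best-of-$N$ distillation (Sessa et al., 2024). Huang et al. (2026) study policy optimization methods whose cost is governed by the coverage of a base policy.

## 2. Basic Definitions

We assume $k=2^L$, duplicating actions if necessary. The actions are the leaves of a complete binary tree. A *level $j$ decision* chooses a child of a node at depth $j-1$. We write $z_+=\max\{z,0\}$, and $V_t(v)$ for the largest $f_t(a)$ among the leaves below $v$.

A *routing* $h$ maps a context and an internal node to a child of that node. It is *correct* if $h(x_t,v)$ is always a child with the largest $V_t$.

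Oracles accept *advice* (a training example) and *predict* queries. Only advice changes their state. Any random bits they use are fixed in advance.

**Definition 2.1 (Regression Oracle).** A regressor makes predictions $g_t(a)\in[0,1]$ on context $x_t$. It is then advised of the reward of $a_t$. It has *regret at most $R$* if
$$\mathbf E\sum_t\big(g_t(a_t)-f_t(a_t)\big)^2\le R.$$

The left side is the expected squared loss in excess of that of the true means. If the means come from a finite class $F$, the aggregating algorithm has $R\le\frac12\ln|F|$ (Vovk, 1998).

**Definition 2.2 (Classification Oracle).** A classifier predicts a child, given a context and a node. It makes a *mistake* when it is advised of a label that differs from its current prediction. For $C\ge1$, it has *mistake bound $(C,M)$ against $h$* if, on the advice it receives,
$$\mathbf E[\text{number of mistakes}]\le C\;\mathbf E[\text{number of labels that disagree with }h]+M.$$

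Weighted Majority over $N$ candidates has mistake bound $(2.5,\ 2.5\log_2N)$ against each of them (Littlestone and Warmuth, 1994).

## 3. The Audit Tree Reduction

### 3.1 The Algorithm

The parameters are a number $\mu>0$ and block lengths $n_1,\dots,n_L$. Level $j$ has tolerance $\tau_j=\mu(3/4)^j$ and divides time into blocks of $n_j$ rounds. It keeps two classifiers, one for odd blocks and one for even blocks.

> **Algorithm 1: Audit Tree** (one round, with context $x$ and current regressor $g$)
>
> 1. Start at the root $v_0$. For $j=1,\dots,L$, the level $j$ classifier for the current block picks a child $v_j$ of $v_{j-1}$. Call the other child $u_j$.
> 2. Let $b=v_L$ and $\theta=g(b)$.
> 3. Pick level $j$ with probability $\frac{j}{12}(\frac23)^j$, and no level with the remaining probability. If $j$ is picked, draw a uniform leaf $a$ below $u_j$ and play it with probability
> $$\frac{\tau_j}{\tau_j+(\theta-g(a))_+}.$$
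> In all other cases play $b$.
> 4. Advise the regressor of the observed reward.
> 5. Do this round's share of each running audit.

Let $G(v)$ denote the largest $g(a)$ among the leaves below $v$.

> **Algorithm 2: Audit** (level $j$ and block $i$, carried out during block $i+1$)
>
> 1. Pick a uniform round of block $i$. Recall its context $x$, its path and its regressor $g$.
> 2. Compute $w_j=\big(G(u_j)-G(v_j)-2\tau_j\big)_+$.
> 3. At the end of block $i+1$, with probability $w_j$, advise the classifier used in block $i$ that the label of $(x,v_{j-1})$ is $u_j$.

To recall an old regressor, each level runs a copy of the regression oracle one block late. The copy pauses at the audited round to evaluate the $2k/2^j$ leaves below $v_{j-1}$. This work is spread evenly over the block, so every round takes time
$$O\Big(L+\sum_{j=1}^L\frac{k}{2^jn_j}\Big).\tag{1}$$
The reduction stores $O(L)$ oracle instances and the last $2\max_jn_j$ rounds.

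### 3.2 Regret Analysis

For a routing $h$, let $J_t$ be the set of levels $j$ at which $h(x_t,v_{j-1})=v_j$ in round $t$. Define
$$A(h)=\mathbf E\sum_t\sum_{j\in J_t}\big(V_t(u_j)-V_t(v_j)\big)_+ .$$
This counts errors of $h$ only at visited nodes, and it is zero when $h$ is correct.

**Theorem 3.1 (Audit Tree Regret).** *Fix any environment and any routing $h$. Suppose the regressor has regret at most $R$, and both level $j$ classifiers have mistake bound $(C,M_j)$ against $h$. Then*
$$\operatorname{Reg}\le 8\mu T+\frac{7CkR}{\mu}+C\,A(h)+2\sum_{j=1}^Ln_j(M_j+1).$$

**Proof.** We first fix a round and drop the index $t$. We show that the weights $w_j$ cover the regret, and that they are small when $h$ agrees with the decision. We then sum over rounds.

*Errors of the regressor.* Put $j(a)=j$ for the $k/2^j$ leaves below $u_j$, and put $j(b)=L$. Define
$$e_a=g(a)-f(a),\qquad \lambda_a=\tau_{j(a)}+(\theta-g(a))_+,\qquad \xi_a=(|e_a|-\lambda_a)_+ .$$
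Let $p(a)$ be the probability of playing $a$, and let $\mathrm{Err}=\sum_ap(a)e_a^2$. Then
$$p(a)\ge\frac{j(a)\,\mu}{12k\lambda_a},\tag{2}$$
with equality for $a\ne b$. For $a=b$, the right side is $\frac L{12}(\frac23)^L\le\frac12$, while $p(b)\ge\frac12$ because $\sum_{j\ge1}j(2/3)^j=6$. Since $\xi_a\le e_a^2/(4\lambda_a)$, it follows that
$$\sum_aj(a)\,\xi_a\le\frac{3k}{\mu}\mathrm{Err}.\tag{3}$$
Every leaf also satisfies
$$f(a)-\max\{g(a),\theta\}=-e_a-(\theta-g(a))_+\le\tau_{j(a)}+\xi_a.\tag{4}$$

*The weights cover the regret.* Define $w_j$ as in Algorithm 2, whether or not the round is audited. Telescoping along the path gives
$$G(v_0)-\theta=\sum_j\big(G(u_j)-G(v_j)\big)_+\le\sum_jw_j+6\mu .$$
Applying (4) to a best action and then using (3) gives
$$V(v_0)\le G(v_0)+\tfrac34\mu+\frac{3k}\mu\mathrm{Err}.$$
By equality in (2), and since $|e|\le\frac{\mu}{4k}+\frac k\mu e^2$,
$$\theta-\sum_ap(a)f(a)\le\sum_{a\ne b}p(a)\lambda_a+\sum_ap(a)|e_a|\le\frac\mu6+\frac\mu{4k}+\frac k\mu\mathrm{Err}.$$
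Adding these three inequalities,
$$V(v_0)-\sum_ap(a)f(a)\le\sum_jw_j+8\mu+\frac{4k}\mu\mathrm{Err}.\tag{5}$$

*Wrong labels have small weight.* Suppose $w_j>0$. Let $a$ maximize $g$ below $u_j$. Then $g(a)>G(v_j)\ge\theta$, so $\lambda_a=\tau_j$ and
$$G(u_j)\le V(u_j)+\tau_j+\xi_a .$$
Let $a'$ maximize $f$ below $v_j$. Since $j(a')\ge j$, inequality (4) gives
$$V(v_j)\le G(v_j)+\tau_j+\xi_{a'}.$$
So for every $j$,
$$w_j\le\big(V(u_j)-V(v_j)\big)_++\sum_{a:\,j(a)\ge j}\xi_a .$$
When we sum over levels, leaf $a$ appears at most $j(a)$ times. By (3),
$$\sum_{j\in J}w_j\le\sum_{j\in J}\big(V(u_j)-V(v_j)\big)_++\frac{3k}\mu\mathrm{Err}.\tag{6}$$

*Summing over rounds.* Fix a level $j$. The classifier used in a block does not change until the audit of that block ends. Every piece of advice it receives is therefore a mistake.

Condition on the history up to the end of a block. Its audit produces advice with probability $\frac1{n_j}\sum_tw_j(t)$, where the sum is over the block. It produces advice that disagrees with $h$ with probability $\frac1{n_j}\sum_tw_j(t)\mathbf 1(j\in J_t)$. Fewer than $2n_j$ rounds lie in blocks whose audits do not finish by time $T$, and $w_j\le1$. The two mistake bounds thus give
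$$\mathbf E\sum_tw_j(t)\le C\,\mathbf E\sum_tw_j(t)\mathbf 1(j\in J_t)+2n_j(M_j+1).\tag{7}$$
Sum (5) over rounds, then apply (7) and (6). The theorem follows from $\mathbf E\sum_t\mathrm{Err}_t\le R$ and $4+3C\le7C$. ∎

**Corollary 3.2.** *Let $h$ be correct and let $\mu=\sqrt{CkR/T}$. The regret is at most $15\sqrt{CkTR}$ plus the following term.*

1. *With time $O(\log k)$ per round and all $M_j\le M$, the term is $2k(M+1)$.*
2. *With time $O(\log k)$ per round and separate $(C,M)$ learners at each node, it is $k(M\log_2k+2)$.*
3. *With time $O(q)$ per round, where $L\le q\le k/L$, and all $M_j\le M$, it is $O(k(M+1)/q)$.*

**Proof.** Use (1) and Theorem 3.1. For the first two claims take $n_j=k/2^j$, noting that $M_j=2^{j-1}M$ in the second. For the third take $n_j=\lceil k2^{-j/2}/q\rceil$. ∎

## 4. The Multi-step Case

Now let an action be a sequence of $L$ binary decisions, with a reward at the end. Then $k=2^L$ is too large to appear in the regret, and subtrees are too large to scan.

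We assume a *base policy* that can complete any prefix at random. Given the context, it defines a distribution $\nu_v$ on the leaves below each node $v$, and $\nu_v$ is a mixture of the distributions at the children of $v$. A draw from $\nu_v$ is a *rollout*.

For a function $\phi$ on the leaves, define the upper quantile
$$[\phi]_\rho(v)=\max\{y:\nu_v(\phi\ge y)\ge\rho\}.$$
It is nonincreasing in $\rho$ and equals $\phi$ at a leaf. By the mixture property, it is at most the larger of its values at the two children.

For $K\ge1$, we compete with the top $1/K$ quantile of the base policy:
$$\operatorname{Reg}_K=\mathbf E\sum_t\big([f_t]_{1/K}(v_0)-f_t(a_t)\big).$$
This equals $\operatorname{Reg}$ if the base policy always finds a best action with probability at least $1/K$.

Put $\gamma=1/(14LK)$ and $\rho_j=1/K-(6j-2)\gamma$. Call $h$ *$K$-correct* if each of its level $j$ decisions picks a child with the largest $[f_t]_{\rho_j}$. For a uniform base policy and $K=k$, this is ordinary correctness. If mean rewards take two values, it suffices to pick the child from which the base policy reaches the higher value more often.

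### 4.1 The Algorithm

We use a single tolerance $\tau$ and put $\lambda_a=\tau+(\theta-g(a))_+$. Let $s=\lceil392L^2K\ln(4CLT)\rceil$.

> **Algorithm 3: Sampled Audit Tree.** Make two changes to Algorithms 1 and 2.
>
> - *Exploration.* Pick $v$ uniformly among the $2L+1$ nodes $v_0,\dots,v_L,u_1,\dots,u_L$, and draw $a\sim\nu_v$. Play $a$ with probability $\tau/\lambda_a$, and otherwise play $b$.
> - *Audits.* All levels use blocks of length $Ls$ and audit the same round. Let $\hat G(u_j)$ be the empirical version of $[g]_{\rho_j+2\gamma}(u_j)$, computed from $s$ rollouts. Let $\hat G(v_j)$ be that of $[g]_{\rho_j-2\gamma}(v_j)$. Use the weight
> $$w_j=\big(\hat G(u_j)-\max\{\hat G(v_j),\theta\}-2\tau\big)_+ .$$

One delayed copy of the regressor serves all levels. Each round takes $O(1)$ rollouts, $O(1)$ regressor calls and $O(L)$ classifier calls.

### 4.2 Regret Analysis

**Theorem 4.1 (Multi-step Regret).** *Suppose the regressor has regret at most $R$, and all classifiers have mistake bound $(C,M)$ against a $K$-correct routing. With $\tau=\sqrt{CLKR/T}$,*
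$$\operatorname{Reg}_K\le28\sqrt{CL^3KTR}+O\big(L^4K(M+1)\ln(4CLT)\big).$$

**Proof.** We follow the proof of Theorem 3.1, imagining that audit samples are drawn for every round.

*Sampling error.* Call an empirical version of $[g]_\rho$ *accurate* if it lies between $[g]_{\rho+\gamma}$ and $[g]_{\rho-\gamma}$. Accuracy can fail in two ways. The set $\{g\ge[g]_{\rho+\gamma}\}$, which has mass at least $\rho+\gamma$, may have frequency below $\rho$. The set $\{g>[g]_{\rho-\gamma}\}$, which has mass below $\rho-\gamma$, may have frequency at least $\rho$.

All quantile levels involved lie in $[\frac1{2K},\frac1K]$. By the Chernoff bound, each failure has probability at most $e^{-s\gamma^2K/2}\le1/(4CLT)$. Weights and one-round regrets are at most $1$, so failures add at most $2$ to the final bound. We now fix a round in which all estimates are accurate.

*Errors of the regressor.* Define $e_a$, $\xi_a$ and $\mathrm{Err}$ as before, and let $\xi(v)=\mathbf E_{a\sim\nu_v}[\xi_a]/\gamma$. With sums taken over the $2L+1$ exploration nodes, we have $p(a)\ge\frac{\tau}{(2L+1)\lambda_a}\sum_v\nu_v(a)$. Hence
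$$\sum_v\xi(v)\le\frac{2L+1}{4\gamma\tau}\mathrm{Err}\le\frac{11L^2K}{\tau}\mathrm{Err}.\tag{8}$$
By Markov's inequality, the leaves with $\xi_a>\xi(v)$ have $\nu_v$-mass at most $\gamma$. Remove them from the set $\{f\ge[f]_\rho(v)\}$ and apply (4) to the remaining leaves. This gives
$$[f]_\rho(v)\le\max\{[g]_{\rho-\gamma}(v),\theta\}+\tau+\xi(v).\tag{9}$$
Removing them from the set $\{g\ge[g]_{\rho+\gamma}(v)\}$ similarly gives
$$[g]_{\rho+\gamma}(v)\le[f]_\rho(v)+\tau+\xi(v)\qquad\text{if }[g]_{\rho+\gamma}(v)\ge\theta,\tag{10}$$
because $\lambda_a=\tau$ on that set.

*The weights cover the regret.* Let $\beta_j=1/K-(6j+1)\gamma$, so that $\beta_j=\rho_j-3\gamma$ and $\beta_{j-1}=\rho_j+3\gamma$. Put $W_j=\max\{[g]_{\beta_j}(v_j),\theta\}$.

The mixture property and accuracy give $W_{j-1}\le\max\{\hat G(u_j),W_j\}$ and $\max\{\hat G(v_j),\theta\}\le W_j$. Thus $W_{j-1}\le W_j+w_j+2\tau$, and $W_L=\theta$. By (9), $[f]_{1/K}(v_0)\le W_0+\tau+\xi(v_0)$. Also, $\theta-\sum_ap(a)f(a)\le\tau+\tau/4+\mathrm{Err}/\tau$. Together with (8), these give
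$$[f]_{1/K}(v_0)-\sum_ap(a)f(a)\le\sum_jw_j+5L\tau+\frac{12L^2K}\tau\mathrm{Err}.$$

*Wrong labels have small weight.* If $w_j>0$, accuracy gives $[g]_{\rho_j+\gamma}(u_j)\ge\hat G(u_j)>\theta$ and $[g]_{\rho_j-\gamma}(v_j)\le\hat G(v_j)$. By (9) and (10),
$$w_j\le[f]_{\rho_j}(u_j)-[f]_{\rho_j}(v_j)+\xi(u_j)+\xi(v_j).$$
For $j\in J$ the difference of quantiles is at most zero, since $h$ is $K$-correct. So $\sum_{j\in J}w_j\le11L^2K\,\mathrm{Err}/\tau$.

*Summing over rounds.* Inequality (7) holds with $n_j=Ls$. Therefore
$$\operatorname{Reg}_K\le5L\tau T+\frac{23CL^2KR}{\tau}+2L^2s(M+1)+2 .$$
Substituting $\tau$ and $s$ completes the proof. ∎

## 5. Lower Bounds

### 5.1 Both Terms Are Necessary

The first bound holds at any running time. Agarwal et al. (2012) proved a version weaker by a factor of $\sqrt{\ln k}$, and Chase et al. (2025) obtained the tight order for non-stochastic expert advice. We include a short proof of the form we need.

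**Theorem 5.1.** *Let $k\ge4$, $N\ge k^8$ and $T\ge k\ln N$. There are $N$ problems such that every algorithm has $\operatorname{Reg}\ge\frac1{46}\sqrt{kT\ln N}$ on one of them.*

For these problems, the oracles of Section 2 have $R,M=O(\ln N)$ and constant $C$. So Corollary 3.2 matches this bound up to a constant.

**Proof.** Let $x_t$ be uniform on $\{1,\dots,k\}^N$. Rewards are Bernoulli. In problem $i$, action $x_t(i)$ has mean $\frac12+\Delta$ and all others have mean $\frac12$, where $\Delta^2=k\ln N/(128T)$.

Draw the problem $I$ uniformly, and let $P$ be the resulting law. Let $P_0$ be the law in which all means are $\frac12$. Let $\Lambda_i(t)$ be the likelihood ratio of problem $i$ to $P_0$ after $t$ rounds. Call $i$ *light* in round $t$ if $\Lambda_i(t')\le\sqrt N$ for all $t'<t$.

Put $y_i=\Lambda_i(t-1)\mathbf 1(i\text{ is light})$. These numbers are independent of $x_t$. They satisfy $y_i\le\sqrt N$ and $\mathbf E_0\sum_iy_i\le N$. Hence
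$$
\begin{aligned}
P\big(I\text{ is light},\ a_t=x_t(I)\big)&\le\frac1N\,\mathbf E_0\max_a\sum_iy_i\mathbf 1(x_t(i)=a)\\
&\le\frac1N\,\mathbf E_0\Big[\frac1k\sum_iy_i+\Big(\sum_iy_i^2\Big)^{1/2}\Big]\le\frac1k+N^{-1/4}\le\frac2k .
\end{aligned}
$$
The second inequality bounds the expected largest deviation from the mean by the square root of the sum of the $k$ variances.

Stop the process when $\Lambda_I$ first exceeds $\sqrt N$. Each play of the best action contributes at most $4\Delta^2$ to the relative entropy of the stopped laws. That entropy is therefore at most $8\Delta^2T/k=(\ln N)/16$.

Under $P_0$, stopping has probability at most $N^{-1/2}$, by the maximal inequality for nonnegative martingales. Data processing gives
$$P(\text{stop})\cdot\tfrac12\ln N\le\tfrac1{16}\ln N+\ln2\le\tfrac18\ln N .$$
So in each round the best action is played with probability at most $\frac2k+\frac14\le\frac34$. The regret is at least $\Delta T/4$. ∎

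The additive term is forced by the limit on time.

**Theorem 5.2.** *Let $M\ge1$ be an integer. Suppose a reduction makes at most $q\le k/8-1$ regression predictions per round. There are a problem, a regressor with $R=0$, and classifiers with mistake bound $(2,M)$ against a correct routing, such that*
$$\operatorname{Reg}\ge\frac14\min\Big\{T,\Big\lfloor\frac{kM}{16(q+1)}\Big\rfloor\Big\}.$$

**Proof.** Take $M$ equally likely contexts. Each has an independent, uniformly random hidden action with reward $1$. All other rewards are $0$, and the regressor is exact.

Let $h$ turn left or right at each depth as the path to the hidden action does. This routing is correct. The classifier at each level repeats the last direction it was advised for the given context. Apart from one mistake per context, each mistake comes from two consecutive labels that differ, one of which disagrees with $h$. This gives the mistake bound. These classifiers tell the reduction nothing that it did not supply.

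Each prediction or play tests one action for one context. We may draw independent uniform ranks $\kappa_x\in\{1,\dots,k\}$ in advance, and let the $\kappa_x$-th distinct action tested for $x$ be the hidden one.

Before a round $t\le kM/(16(q+1))$, at most $M/2$ contexts have had more than $k/8$ tests. If $x_t$ is not among them, reward $1$ requires $\kappa_{x_t}\le k/4$. The expected reward in such a round is thus at most $3/4$. ∎

Taking $M$ large shows that a black-box regressor alone cannot give sublinear regret in time $o(k)$.

### 5.2 Classification Alone Does Not Suffice

The lower bound of Beygelzimer and Langford uses an adversarial classifier. It leaves open what can be done with a good one. We therefore give the learner an exact optimizer at every node.

**Definition 5.1 (Node Oracle).** Each internal node $v$ has a list $H_v$ of at most $N$ classifiers. A query names a node and a real-valued objective, which may be any function of a classifier and its index. The oracle returns the minimizing entry of $H_v$, breaking ties by index. The learner sees the lists only through queries. The lists *realize* a problem if one entry from each can be combined into a correct routing.

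Importance weighted empirical risk minimization takes one query. So does a draw from an exponential weights distribution, by adding independent Gumbel noise to the objective.

**Theorem 5.3.** *Let $1\le m\le k/4$, $Q\ge1$, $N\ge(16Q)^{2m}$ and $T\ge(16m)^3\ln N$. For every learner making at most $Q$ queries, there are a problem and lists realizing it such that*
$$\operatorname{Reg}\ge2^{-10}\,m\,T^{2/3}(\ln N)^{1/3}.$$

Taking $m=k/4$ gives the order $kT^{2/3}(\ln N)^{1/3}$. Taking $m=1$ gives the exponent $2/3$ with four actions and as many as $\sqrt N/16$ queries.

The obstacle is computational. Exp4 (Auer et al., 2002), run over all $N^{k-1}$ routings, has regret $O(k\sqrt{T\ln N})$. With two actions, polynomially many queries give regret $\tilde O(\sqrt{T\ln N})$ (Agarwal et al., 2014).

**Proof.** We hide pairs of actions that pay off only when two classifiers are both right. The lower classifier has too weak a signal to be found alone. The upper one has no signal until the lower one is known.

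*Construction.* Put $\delta=(\ln N/T)^{1/3}\le1/(16m)$ and $n=\lfloor\delta T/4\rfloor\ge\delta T/8$. Contexts are uniform on a set $X$ of size $T^2$. Choose $m$ pairs of sibling leaves in the right half of the tree. For each pair $i$, independently draw:

- $N$ uniformly random maps $\sigma_{i,1},\dots,\sigma_{i,N}$ from $X$ to the pair;
- $16Q$ subsets $S_{i,1},\dots,S_{i,16Q}$ of $X$, each containing each point independently with probability $\delta$;
- uniform secret indices $\ell_i^*$ and $j_i^*$, which select $\sigma_i=\sigma_{i,\ell_i^*}$ and $S_i=S_{i,j_i^*}$.

Rewards are independent Bernoulli variables. Actions in the left half have mean $\frac12$, and unused actions in the right half have mean $0$. Outside $S_i$, both actions of pair $i$ have mean $\frac13$. On $S_i$, action $\sigma_i(x)$ has mean $\frac23$ and its sibling has mean $0$.

The parent of pair $i$ has the list $\sigma_{i,1},\dots,\sigma_{i,N}$. At every other node, the better child depends only on $S_1,\dots,S_m$. Such a node has one entry for each tuple $(j_1,\dots,j_m)$. That entry is the classifier that would be correct if $j_1,\dots,j_m$ were the secret indices, with ties going left. There are $(16Q)^m\le N$ tuples, and the lists realize the problem.

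The $T$ contexts are distinct with probability at least $\frac12$. We condition on any such sequence, which costs a factor of $2$ because the regret of each round is nonnegative.

*Charging the regret.* Let $Z_i$ count the plays of pair $i$ outside $S_i$. Let $Y_i$ count the rounds in which pair $i$ is not played, although the context lies in $S_i$ and in no other secret set. A round that is counted once has regret at least $\frac16$. A round is counted at most twice, and it then has regret $\frac13$. So the total regret is at least $\frac16\sum_i(Y_i+Z_i)$.

*A censored run.* Fix $i$, and stop all runs just after the $n$-th play of pair $i$, or at time $T$. Mark the entry $\ell_i^*$ at the parent of the pair as *type $\sigma$*. Mark all entries with $j_i=j_i^*$ as *type $S$*.

In the *censored run*, the oracle minimizes over unmarked entries only. Let $E_\sigma$ be the event that, at some query of this run, the unrestricted minimizer has type $\sigma$. Define $E_S$ likewise. Outside $E_\sigma\cup E_S$, the real and censored runs coincide.

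Let $y$ be the sequence of rewards observed from pair $i$. Let $\omega$ collect all randomness other than $\sigma_i$, $S_i$ and the rewards of pair $i$. The censored run is a function of $(\omega,y)$. Write $P$ for the joint law of $(\omega,\sigma_i,S_i,y)$. Write $P_0$ for the law in which the rewards of pair $i$ are replaced by independent Bernoulli$(\frac13)$ variables.

Under $P_0$, consider the run that censors only type $\sigma$. It is independent of $j_i^*$, and it agrees with the censored run until it returns an entry of type $S$. The same argument applies with the types exchanged. Hence
$$P_0(E_S)\le\frac{Q}{16Q}=\frac1{16},\qquad P_0(E_\sigma)\le\frac QN .$$

*The set stays hidden.* Condition on $(\omega,S_i)$. Whenever the censored run plays pair $i$, the value $\sigma_i(x_t)$ is a fresh uniform choice. The reward is therefore Bernoulli$(\frac13)$ given the past, whether or not $x_t\in S_i$. So $(\omega,S_i,y)$ has the same law under $P$ and $P_0$. This triple determines $E_S$, and thus $P(E_S)\le\frac1{16}$.

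It also follows that $S_i$ is independent of the censored run. By Markov's inequality, the probability that more than $n/2$ of the plays of pair $i$ fall in $S_i$ is at most $2\delta\le\frac18$.

*The map stays hidden.* Condition instead on $(\omega,\sigma_i)$. Membership of $x_t$ in $S_i$ is now fresh, so each reward from the pair has conditional mean $(1\pm\delta)/3$. Let $\Lambda$ be the likelihood ratio of $(\omega,\sigma_i,y)$ under $P$ and $P_0$. It is a product of at most $n$ factors, each with conditional second moment $1+\delta^2/2$ under $P_0$. Hence
$$\mathbf E_0\Lambda^2\le e^{n\delta^2/2}\le N^{1/8}.$$
This triple determines $E_\sigma$. Since $Q\le\sqrt N/16$ and $N\ge256$, the Cauchy–Schwarz inequality gives
$$P(E_\sigma)\le\sqrt{N^{1/8}\,Q/N}\le\tfrac18 .$$

*Conclusion.* With probability at least $1-\frac1{16}-\frac18-\frac18=\frac{11}{16}$, at most $n/2$ of the first $n$ plays of pair $i$ in the real run fall in $S_i$.

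The number of contexts lying in $S_i$ and in no other secret set is binomial, with mean $\delta(1-\delta)^{m-1}T\ge2n$. A binomial median is at least the floor of the mean, so this number is at least $2n$ with probability at least $\frac12$.

Both events hold with probability at least $\frac3{16}$. In that case, either the pair is played at least $n$ times and $Z_i\ge n/2$, or it is not and $Y_i\ge n$. Averaged over the construction, the regret is at least
$$\frac12\cdot\frac16\cdot m\cdot\frac3{16}\cdot\frac n2\ge\frac{m\delta T}{1024}.$$
Some outcome of the construction attains this average. ∎

## 6. Analysis of the Offset Tree

The Offset Tree trains its nodes from the leaves up. A node keeps an example when the logged action is one of the two actions proposed by its children. The label favors that action if its reward $r$ exceeds $\frac12$, and the weight is $|r-\frac12|$.

The next bound is essentially that of Majzoubi et al. (2020). We prove it in a form that matches Theorem 5.3 up to a constant.

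**Theorem 6.1.** *Suppose lists of size $N\ge2$ realize an i.i.d. problem. From $n$ uniformly logged examples and $k-1$ queries, the Offset Tree finds a policy with expected one-round regret $O(\sqrt{k^3\ln N/n})$. Exploring uniformly and then following this policy gives $\operatorname{Reg}=O(kT^{2/3}(\ln N)^{1/3})$.*

**Proof.** Give the nodes at height $i$ a fresh batch of $\lfloor n/2^i\rfloor$ examples. A node keeps each example with probability $2/k$, independently of the context. The number $B$ of kept examples thus satisfies $\mathbf E[1/(B+1)]\le k2^i/n$.

On kept examples, the expected weighted loss of a classifier is a constant minus half the expected reward of the action it selects. By the standard bound for finite classes, the empirical minimizer at $v$ loses at most
$$\epsilon_v=O\big(\sqrt{k2^i\ln N/n}\big)$$
in expected reward against the correct classifier.

Let $d_v(x)\ge0$ be the gap between the best mean below $v$ and the mean of the action that $v$ proposes. With the correct classifier at $v$, this gap equals the gap at one of its children $v',v''$. Hence $\mathbf Ed_v\le\mathbf Ed_{v'}+\mathbf Ed_{v''}+\epsilon_v$. The expected gap at the root is therefore at most
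$$\sum_{i=1}^L\frac k{2^i}\,O\big(\sqrt{k2^i\ln N/n}\big)=O\big(\sqrt{k^3\ln N/n}\big).$$
For the second claim, explore for $n=\min\{T,\lceil kT^{2/3}(\ln N)^{1/3}\rceil\}$ rounds. ∎

## 7. Discussion

Optimal exploration and logarithmic time are compatible. In the oracle models studied here, each of the two base learners is needed. A regressor alone leaves a search that takes linear time, and node classifiers alone leave regret of order $T^{2/3}$.

The $\sqrt T$ rate requires a regressor that can represent the rewards and classifiers that can represent a correct routing. When either condition fails, Theorem 3.1 still holds, with the error appearing in $R$ or $A(h)$. We have not tested the algorithm experimentally.

Two questions remain open. We do not know the best dependence on $L$ in Theorem 4.1. That theorem also uses the fact that a prefix of decisions determines the state, and we do not know an analogue for random transitions.

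## Appendix A. Sample Complexity Bound

Theorem 5.3 also applies to the non-interactive problem for which the Offset Tree was designed. It shows that the $k^3$ in Theorem 6.1 is unavoidable with node oracles, even for learners that choose their own actions.

**Theorem A.1.** *Let $k\ge4$, $N\ge(16Q)^{k/2}$ and $0<\epsilon\le2^{-16}$. Suppose a learner uses $n$ examples and $Q$ queries, and outputs a policy with expected one-round regret at most $\epsilon$ on every realized problem. Then $n=\Omega(k^3\ln N/\epsilon^2)$.*

**Proof.** Running the learner and then following its policy gives $\operatorname{Reg}\le n+\epsilon T$. Take $m=k/4$ and
$$T=\big\lceil(2^{-14}k/\epsilon)^3\ln N\big\rceil.$$
Theorem 5.3 applies, and gives $n+\epsilon T\ge2^{-12}kT^{2/3}(\ln N)^{1/3}$. For this $T$, the term $\epsilon T$ is at most half of the right side. Hence $n\ge2^{-13}kT^{2/3}(\ln N)^{1/3}=\Omega(k^3\ln N/\epsilon^2)$. ∎
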